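# Tight Subsidy Bounds for Deterministic Online Double Auctions that Answer Buyers on Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang and Perrussel gave a truthful online double auction for $n$ patient sellers and at most $n$ buyers. It is 2-competitive for social welfare but runs a deficit, and they left budget balance open. We determine how far both features can be improved by deterministic, truthful, individually rational auctions that, like theirs, answer each anonymous bid on arrival. In this class we find the optimal competitive ratio for every $n\ge2$. It is below $3/2$ and tends to $c^*\approx1.4038$. Improving on 2 is expensive: for fixed $c\in(c^*,2)$, ratio $c$ requires a worst-case subsidy of $\Theta(n^{2-c})$ times the optimal welfare. Ratio 2 still forces a deficit, whereas every ratio above 2 is achievable without one for large $n$. If buyers are strictly fewer than sellers, ratio 2 is achievable without a deficit in markets of every size.

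## 1 Introduction

In an online double auction, buyers and sellers of a commodity report their valuations and the times at which they are available. The auctioneer must arrange trades before seeing all the reports. Three properties are desirable: no trader should gain by misreporting, the social welfare should be close to the offline optimum, and the buyers' payments should cover the sellers'.

Zhao, Zhang and Perrussel [1] obtained the first two when sellers are patient and demand does not exceed supply. Their greedy auction offers each arriving buyer the cheapest remaining item at its ask, and pays each seller her critical value. It is truthful and 2-competitive, with no bounds on valuations and no distributional assumptions. They give no lower bound for this environment, and they name budget balance as a topic for further work.

The deficit can be very large. Suppose that $n$ sellers ask 0 and the $n$ bids are $0,\dots,0,1$. The greedy auction collects nothing and pays 1 to every seller, so it spends $n$ times the welfare of the whole market. We ask how much of this expense is necessary, and what a better ratio would cost.

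### 1.1 Contributions

We study deterministic, truthful and individually rational auctions that are *immediate*: each bid, which carries no identity, is accepted or rejected on arrival. The greedy auction is of this kind. Prices may depend arbitrarily on the asks and on earlier bids, and sellers may be treated asymmetrically. The *subsidy rate* of an auction is its worst-case deficit divided by the optimal welfare.

For $n$ patient sellers and at most $n$ buyers, the trade-off in this class is as follows. Here $c$ is fixed, $n$ is large, and $c^*\approx1.4038$ solves $(c-1)^{2-c}(ec)^{c-1}=1$.

| Competitive ratio | Least subsidy rate | Theorems |
|---|---|---|
| $c<c^*$ | no such auction exists | 3 |
| $c^*<c<2$ | $\Theta(n^{2-c})$ | 1, 5 |
| $c=2$ | positive, and less than 4 | 2, 5 |
| $c>2$ | $0$ | 7 |

The second row is the main result. It has no static counterpart, since the offline VCG auction is fully efficient with subsidy rate at most 1. If at most $m\le n$ buyers arrive, the row remains true with $n$ replaced by $n/(n-m+1)$, provided that this quantity is large.

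We also show that one spare seller allows ratio 2 with no deficit in every market (Theorem 6). No smaller constant works for all market sizes, even for deterministic auctions that are not immediate (Proposition 1).

### 1.2 Related Work

Myerson and Satterthwaite [2] showed that efficient trade generally needs a subsidy. McAfee [3] avoided it in static markets by giving up one trade. Bei *et al.* [4] recently determined a subsidy–efficiency frontier for gains from trade in static Bayesian matching markets.

Online auctions have mostly relied on other kinds of prior information. Blum *et al.* [5] assume a known range of valuations. Bredin *et al.* [6] build truthful auctions without a deficit and evaluate their efficiency experimentally. Budget balance has been combined with proven guarantees by using random arrivals [7], known distributions [8] or samples [9]. We use only a bound on the number of buyers.

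Several of our tools are standard. Lavi and Nisan [10] connected truthful online auctions with non-decreasing supply curves. Our price recurrences follow the threat-based method of El-Yaniv *et al.* [11]. Tan *et al.* [12] derive optimal thresholds of a similar kind for public production costs and bounded valuations. In our problem the costs are private, so prices must be monotone in the asks and the sellers must be paid critical values [13]. The prices of Section 5 are related to constant-product market makers [14].

Section 2 gives the model and Section 3 proves the lower bounds. Section 4 matches them for ratios below 2, and Section 5 removes the deficit. Section 6 concludes.

## 2 Preliminaries and Notations

We use the model of [1]. There are $n\ge2$ **sellers** with one item each, and at most $m$ **buyers** who each want one item. The bound $m$ is public and $1\le m\le n$. We write
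$$\ell=n-m+1 .$$

The market is open during $[0,T]$, and we scale time so that $T=n+1$. A trader's **type** $(v,a,d)$ consists of a valuation $v\ge0$ and an active time $[a,d]$. A trader may report any valuation and any subinterval of the true active time. Sellers are **patient**, meaning that their true active time is $[0,T]$. Their reports are **asks**, and buyers' reports are **bids**. Bids carry no identities. Simultaneous bids are queued in an order that traders cannot influence.

An **online double auction (ODA)** selects equally many buyers and sellers to trade. It charges non-negative amounts to buyers and pays non-negative amounts to sellers. Utilities are quasi-linear. Throughout, ODAs are deterministic and **individually rational**: a truthful report never gives negative utility. An ODA is **truthful** if reporting the true type is a dominant strategy.

**Definition 1.** An ODA is **immediate** if it accepts or rejects each bid at its reported arrival, using only that bid, the earlier bids and the asks.

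The **social welfare** $W$ is the total valuation of the traders who end up with an item. For lists $s$ of asks and $b$ of bids, the optimal welfare $\mathrm{Opt}(s;b)$ is the sum of the $n$ largest entries. As a maximum of linear functions, it is subadditive and positively homogeneous. It is also monotone, and raising entries by a total of $Z$ raises it by at most $Z$.

**Definition 2.** An ODA is **$c$-competitive**, where $c\ge1$, if $\mathrm{Opt}\le cW$ on every profile. Its **deficit** is the amount paid to sellers minus the amount collected from buyers. Its **subsidy rate** is the least $\sigma\in[0,\infty]$ such that the deficit never exceeds $\sigma\cdot\mathrm{Opt}$. It is **weakly budget balanced** if $\sigma=0$.

We write $S$ for the sum of the asks and $x^{(r)}$ for $r$ copies of $x$. For $0\le j<n$, the ask profile $z^j$ consists of $j$ zeros and $n-j$ ones.

For $\gamma>0$ and an integer $N\ge1$, the **$(\gamma,N)$-sequence** is given by $G_0=1$ and
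$$G_k=\prod_{r=N-k+1}^{N}\Bigl(1+\frac\gamma r\Bigr),\qquad g_k=G_k-G_{k-1}\qquad(1\le k\le N).$$
For $k<N$ we have $(N-k)g_{k+1}=\gamma G_k$. Hence the $g_k$ increase, and
$$g_1+\dots+g_k+(N-k)g_{k+1}=(1+\gamma)G_k-1. \tag{1}$$
If $\gamma\le1$, then $1+\gamma/r\ge(1+1/r)^\gamma$, so
$$G_k\ge\Bigl(\frac{N+1}{N-k+1}\Bigr)^{\gamma}, \tag{2}$$
with equality when $\gamma=1$.

## 3 No Immediate ODA Beats Ratio 2 Cheaply

An immediate auction that refuses a bid cannot accept a lower one later, because the refused buyer could delay his arrival. So it must accept any bid that it could not afford to refuse to all the remaining buyers. We first make this precise.

Call a sequence of bids **standard** if its $t$-th bid arrives at time $t$ and departs at time $T$.

**Lemma 1.** *Consider an immediate, truthful and $c$-competitive ODA with asks $s$. Suppose that $0\le k<m$ and*
$$\mathrm{Opt}\bigl(s;b_1,\dots,b_k,\beta^{(m-k)}\bigr)>c\,(S+b_1+\dots+b_k). \tag{3}$$
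*In every standard sequence that begins with $b_1,\dots,b_k,b_{k+1}$, where $b_{k+1}\ge\beta$, buyer $k+1$ is accepted and pays at most $\beta$.*

*Proof.* Inequality (3) implies $\beta>0$, so it also holds for some $\beta'<\beta$. Follow the first $k$ standard bids by $m-k$ bids of value $\beta'$ that arrive at distinct times in $(k+1,k+2)$ and depart at $T$. If all of these were rejected, the welfare would be at most $S+b_1+\dots+b_k$, contradicting competitiveness. So one of them is accepted, and it pays at most $\beta'$.

Suppose that the owner of this bid has true type $(\beta,k+1,T)$. His report is then permitted and gives him positive utility. His truthful report must do so too, and is therefore accepted. That report comes directly after the first $k$ bids. By immediacy, it is accepted whatever bids follow, and by individual rationality it pays at most $\beta$.

Finally, a buyer of type $(b_{k+1},k+1,T)$ with $b_{k+1}>\beta$ can secure utility at least $b_{k+1}-\beta>0$ by bidding $\beta$. So he too is accepted and pays at most $\beta$. ∎

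**Lemma 2.** *In a truthful ODA, suppose that a seller sells when she asks $v$. If she asks 0 and the other reports are unchanged, she is paid at least $v$.*

*Proof.* Asking $v$ earns her at least $v$, by individual rationality. A seller with valuation 0 can make that report, and her utility equals her payment. ∎

For the main lower bound, we use bids of small total value to force almost every item to be sold. Many sellers can then raise their asks and still sell, and each of them has to be paid for not doing so.

**Theorem 1.** *Let $1<c<2$. Every immediate, truthful and $c$-competitive ODA has subsidy rate at least*
$$\frac{c-1}{87}\Bigl(\frac n\ell\Bigr)^{2-c}-1 .$$

*Proof.* Assume $n\ge8\ell$, as otherwise the bound is negative. Put $\gamma=c-1$, $K=m-\ell+1$ and $v=\gamma/(8\ell)$. Take the $(\gamma,m)$-sequence, and fix the standard bids $g_1,\dots,g_K,0^{(m-K)}$. For a set $U$ of at most $4\ell$ sellers, let $s^U$ be the profile in which the members of $U$ ask $v$ and the others ask 0.

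Each such profile has $S\le\gamma/2<\gamma/c$. Since $m\le n$, equation (1) gives, for $k<K$,
$$\mathrm{Opt}\bigl(s^U;g_1,\dots,g_k,g_{k+1}^{(m-k)}\bigr)\ge cG_k-1>c\,(S+G_k-1).$$
By Lemma 1, the first $K$ bids are accepted. So at most $n-K=2\ell-2$ sellers keep their items. In particular, if $|U|=4\ell$, more than half of the members of $U$ sell.

Choose a uniformly random set $U$ of size $4\ell$ and a uniformly random $i\in U$. Then $i$ sells under $s^U$ with probability at least $1/2$. Given $U'=U\setminus\{i\}$, the seller $i$ is uniform among the $n-4\ell+1>n/2$ sellers outside $U'$. Hence there is a set $U'$ for which at least $n/4$ sellers $i\notin U'$ sell under $s^{U'\cup\{i\}}$. By Lemma 2, the total payment under $s^{U'}$ is at least
$$\frac{nv}4=\frac{\gamma n}{32\ell}.$$

On this profile,
$$\mathrm{Opt}\le S+G_K-1\le\prod_{r=\ell}^{m}\Bigl(1+\frac\gamma r\Bigr)\le e^{\gamma(1+\ln(n/\ell))}\le e\Bigl(\frac n\ell\Bigr)^{\gamma}.$$
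The buyers pay at most $\mathrm{Opt}$ in total. Since $32e<87$, the bound follows. ∎

When demand can equal supply, even ratio 2 requires a deficit.

**Theorem 2.** *If $m=n$, no immediate, truthful and weakly budget balanced ODA is 2-competitive.*

*Proof.* Consider an immediate, truthful and 2-competitive ODA. Take the $(1,n)$-sequence, which has $g_1=1/n$ and $G_n=n+1$, and fix the standard bids $g_1,\dots,g_n$.

Let one seller ask $v<1-1/n$ and the others ask 0. For each $k<n$, counting her ask and all bids but the smallest gives
$$\mathrm{Opt}\bigl(s;g_1,\dots,g_k,g_{k+1}^{(n-k)}\bigr)\ge v+2G_k-1-\frac1n>2(v+G_k-1).$$
By Lemma 1 all bids are accepted, so she sells. This holds for every seller and every such $v$. By Lemma 2, the sellers receive at least $n-1$ in total when they all ask 0.

When all asks are 0, condition (3) holds for every
$$\beta>\frac{G_k-1}{n-k}=g_{k+1}-\frac1{n-k}.$$
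So buyer $k+1$ pays at most $g_{k+1}-1/(n-k)$. The revenue is therefore at most $n-\sum_{r=1}^n1/r<n-1$. ∎

Next we identify the ratios that no subsidy can buy. For $c>1$ and $1\le j<n$, define
$$u^j_1=\frac{(c-1)(n-j)}{j},\qquad u^j_{k+1}=u^j_k\Bigl(1+\frac{c}{\min(j,n-k)}\Bigr)\quad(1\le k<n). \tag{4}$$
As $c$ grows from 1, each $u^j_{j+1}$ increases continuously from 0 to $\infty$. Let $c_n$ be the unique $c$ for which $\min_j u^j_{j+1}=1$. The following lemma is proved in the Appendix.

**Lemma 3.** *We have $c_2=\sqrt2$ and $c_n<3/2$ for all $n\ge2$. Moreover, $c_n\to c^*$, the unique root in $(1,2)$ of $(c-1)^{2-c}(ec)^{c-1}=1$.*

Recurrence (4) comes from the following observation. Let $1\le j<n$ and $0\le x_1\le\dots\le x_{k+1}\le1$, where $k<n$. The quantity
$$O_k=\mathrm{Opt}\bigl(z^j;x_1,\dots,x_k,x_{k+1}^{(n-k)}\bigr)$$
equals $n-j$ plus the sum of the last $j$ bids. Therefore
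$$O_0=n-j+jx_1,\qquad O_k-O_{k-1}=\min(j,n-k)\,(x_{k+1}-x_k). \tag{5}$$

**Theorem 3.** *If $m=n$, no immediate and truthful ODA has competitive ratio below $c_n$.*

*Proof.* Suppose that one is $c_0$-competitive with $c_0<c_n$. Evaluate (4) at some $c\in(c_0,c_n)$, and choose $j$ with $u^j_{j+1}<1$. Let the asks be $z^j$ and put $x_k=u^j_k$. By (4) and (5),
$$O_k=c\,(n-j+x_1+\dots+x_k)\qquad(0\le k\le j).$$
Present the standard bids $x_1,\dots,x_j,x_{j+1}^{(n-j)}$. Since $c>c_0$, Lemma 1 shows that the first $j$ are accepted. Each of the other $n-j$ items is worth at most 1 to whoever holds it. Thus $W\le O_j/c$ while $\mathrm{Opt}=O_j$, a contradiction. ∎

Every profile in these proofs has exactly $m$ buyers. Knowing the demand in advance therefore does not help against adversarial bids.

## 4 An Optimally Competitive Immediate ODA

We now construct an auction $\mathcal M_c$ that matches Theorem 3 exactly and Theorem 1 up to a constant factor. From here on, the asks are sorted as $s_1\le\dots\le s_n$, with ties broken by a fixed order of the sellers, and $s_0=0$.

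### 4.1 Specification of $\mathcal M_c$

A **schedule** of length $N$, where $m\le N\le n$, is a list of prices $p_1(s)\le\dots\le p_N(s)$. Each $p_k$ must be non-decreasing in every ask and satisfy $p_k\ge s_k$. A schedule defines an immediate ODA.

> **The ODA of a Schedule $p$**
>
> 1. If some ask does not cover $[0,T]$, make no trades.
> 2. When a bid arrives after $k-1$ sales, accept it if and only if its value is at least $p_k(s)$. An accepted buyer pays $p_k(s)$ and receives the item of the $k$-th cheapest seller.
> 3. At time $T$, pay each seller who sold her **critical value**. This is the supremum of the asks with which she would have sold, given the other reports.
>
> Other traders pay and receive nothing.

The greedy allocation of [1] is the case $p_k=s_k$.

We build schedules from the profiles $z^j$. Let $\phi^j_k\ge0$ be non-decreasing in $k$, non-increasing in $j$, and at least 1 whenever $k>j$. Define
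$$p_k(s)=\sum_{j=0}^{n-1}(s_{j+1}-s_j)\,\phi^j_k. \tag{6}$$
These prices are non-decreasing in $k$, and the terms with $j<k$ give $p_k\ge s_k$. The coefficient of $s_i$ is $\phi_k^{i-1}-\phi_k^{i}\ge0$, where $\phi^n_k=0$. So (6) is a schedule, which we call **layered**.

> **The Schedule of $\mathcal M_c$, for $c_n\le c\le2$**
>
> 1. Evaluate (4) at $c_n$. For $1\le k\le n$, put $\phi^0_k=1$ and $\phi^j_k=\min(1,u^j_k)$ for $j\ge1$. Let $p$ be given by (6).
> 2. Take the $(c-1,n)$-sequence. The price of the $k$-th sale is
> $$p_k(s)+(c-c_n)\,S\,g_k .$$

By (4), $u^j_k$ increases in $k$ and decreases in $j$. By the definition of $c_n$, it is at least 1 when $k>j$. So step 1 gives a layered schedule. The surcharge in step 2 limits how far a seller can raise her ask and still sell.

### 4.2 Properties of $\mathcal M_c$

**Theorem 4.** *The ODA of any schedule is truthful and individually rational. If it makes $K<n$ sales, it pays each seller at most $s_{K+1}$.*

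The proof is a monotonicity argument and appears in the Appendix.

To analyse welfare, we consider the run in which $k$ buyers bid exactly their prices and the others narrowly miss the next price. For $0\le k\le N$, put
$$V_k=\sum_{i\le k}p_i+\sum_{i>k}s_i,\qquad O_k=\mathrm{Opt}\bigl(s;p_1,\dots,p_k,p_{k+1}^{(N-k)}\bigr).$$
Note that $V_k\ge S$. Call the schedule **$c$-safe** if $O_k\le cV_k$ for all $s$ and $k$.

**Lemma 4.**

*(a) The ODA of a $c$-safe schedule is $c$-competitive.*

*(b) A layered schedule is $c$-safe if $O_k\le cV_k$ for all $k$ at each of $z^0,\dots,z^{n-1}$.*

*(c) Let $p$ be a $c_0$-safe schedule of length $n$. Let $c>1$ and $\varepsilon\ge0$ satisfy $(c-1)\varepsilon\le c-c_0$, and take the $(c-1,n)$-sequence. Then $p'_k=p_k+\varepsilon Sg_k$ is a $c$-safe schedule.*

*Proof.* (a) Suppose that $K$ bids are accepted and that they exceed their prices by $Z$ in total. Then $W=V_K+Z$. At most $N-K$ bids are rejected, and each is at most $p_{K+1}$. Hence $\mathrm{Opt}\le O_K+Z\le cW$.

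(b) We have $s=\sum_j(s_{j+1}-s_j)z^j$, and the prices decompose with the same non-negative coefficients. In this decomposition $V_k$ is linear, while $O_k$ is subadditive and positively homogeneous.

(c) Since the $g_k$ increase, $p'$ is a schedule. It has $V'_k=V_k+\varepsilon S(G_k-1)$. By (1) and $S\le V_k$,
$$O'_k\le O_k+\varepsilon S(cG_k-1)\le c_0V_k+(c-1)\varepsilon S+c\,\varepsilon S(G_k-1)\le cV'_k .$$
The first inequality also holds for $k=n$, where the surcharges total only $\varepsilon S(G_n-1)$. ∎

**Theorem 5.** *For $c_n\le c\le2$ and every $m\le n$, the auction $\mathcal M_c$ is immediate, truthful and $c$-competitive. If $c>c_n$, its subsidy rate is at most*
$$\frac{2}{c-c_n}\Bigl(\frac n\ell\Bigr)^{2-c}.$$

*Proof.* We first show that the layered schedule in step 1 is $c_n$-safe. At $z^0$ we have $O_k=V_k=n$. At $z^j$ with $j\ge1$, equations (4) and (5) give $O_0\le c_n(n-j)=c_nV_0$. For $1\le k\le j$ they give
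$$O_k-O_{k-1}\le c_n\phi^j_k=c_n(V_k-V_{k-1}).$$
For $k>j$ the prices equal 1, so neither $O_k$ nor $V_k$ changes. Lemma 4, with $\varepsilon=c-c_n$, now shows that $\mathcal M_c$ is $c$-competitive. It is truthful by Theorem 4.

For the subsidy, let $\gamma=c-1$ and $0<\varepsilon\le1$. Consider a run with $K$ sales and put $q=n-K$, so that $q+1\ge\ell$. Each accepted bid covers the matched ask and the surcharge. By (2),
$$W\ge S+\varepsilon S(G_K-1)\ge\varepsilon SG_K\ge\varepsilon S\Bigl(\frac{n}{q+1}\Bigr)^{\gamma}. \tag{7}$$
If $q\ge1$, each seller is paid at most
$$s_{K+1}\le\frac Sq\le\frac{2S}{q+1}\le\frac{2W}{\varepsilon\,\ell^{1-\gamma}n^\gamma}.$$

If $q=0$, then $\ell=1$, the welfare $W$ is the sum of all bids, and (7) gives $s_n\le W/(\varepsilon n^\gamma)$. Suppose that a seller still sells after raising her ask to $v>s_n$. She is then ranked last, so all $n$ bids are still accepted and the welfare is still $W$. Applying (7) to that run gives $v\le W/(\varepsilon n^\gamma)$. Hence the same bound on her payment holds.

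Summing over the sellers and using $W\le\mathrm{Opt}$ completes the proof. ∎

**Corollary 1.** *Among immediate and truthful ODAs:*

- *if $m=n$, the optimal competitive ratio is exactly $c_n$;*
- *for fixed $c\in(c^*,2)$, the least subsidy rate compatible with ratio $c$ is $\Theta\bigl((n/\ell)^{2-c}\bigr)$ as $n/\ell\to\infty$.*

## 5 Removing the Deficit

After $K$ sales, the sellers may be owed as much as $Ks_{K+1}$. A single further sale can raise the payment to every earlier seller. To cover this, the auction must start collecting for the high asks long before it reaches them.

### 5.1 The Schedule

> **The Schedule of $\mathcal M_{bal}$**
>
> For $1\le k\le m$,
> $$p_k(s)=\frac{m+1}{m-k+2}\times\bigl(\text{the mean of the } m-k+1 \text{ highest asks}\bigr).$$

This is the layered schedule with
$$\phi^j_k=\frac{(m+1)\min(n-j,\;m-k+1)}{(m-k+1)(m-k+2)}.$$
These numbers are non-decreasing in $k$ and non-increasing in $j$. For $k>j$ they equal $(m+1)/(m-k+2)\ge1$. We will use the telescoping sum
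$$\sum_{i=1}^k\frac{m+1}{(m-i+1)(m-i+2)}=\frac{k}{m-k+1}. \tag{8}$$

For example, let $m=3$ and let the asks be $1,3,4,8$. The prices are $5,8,16$. If the bids are $6,7,9$, the first and third buyers trade and pay 13 in total. The two cheapest sellers receive 4 each. The welfare is 27, against an optimum of 30.

When $m=n-1$ and the asks are $z^j$, equation (8) shows that $(n-k)V_k$ is constant for $k\le j$. In this range the auction prices like a constant-product market maker [14] with $n-k$ items and a cash reserve of $V_k$.

### 5.2 Key Properties of $\mathcal M_{bal}$

**Lemma 5.** *For every $m\le n$, the schedule of $\mathcal M_{bal}$ is 2-safe.*

*Proof.* By Lemma 4(b), it suffices to consider the asks $z^j$. Put $P_k=\sum_{i\le k}\phi^j_i$ and $Q_k=(m-k)\phi^j_{k+1}$, with $Q_m=0$. Let $\mu=\min(n-j,m-k)$. By (8),
$$Q_k=\mu+\frac{\mu k}{m-k+1}\le\mu+P_k\le V_k .$$
So $D_k=V_k-Q_k$ is non-negative. If $k\le j$, the entries of the list defining $O_k$ sum to $V_k+Q_k$, and therefore $O_k\le2V_k$.

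Now let $j<k\le m$. The list has $n-j+m$ positive entries, with sum $V_k+Q_k+k-j$. The optimum omits $m-j$ of them, and each is at least $\phi_1^j=\min(n-j,m)/m\ge(m-j)/m$. Hence
$$O_k\le2V_k+(k-j-D_k)-\frac{(m-j)^2}{m}. \tag{9}$$
For $j<i\le m$,
$$D_i-D_{i-1}=\Bigl(\frac{m+1}{m-i+2}-1\Bigr)+\frac{m+1}{(m-i+1)(m-i+2)}=\frac{i}{m-i+1}.$$
This increment is positive, and it is at least 1 when $i>m/2$. Since $D_j\ge0$, we get
$$k-j-D_k\le\max\Bigl(0,\frac m2-j\Bigr)\le\frac{(m-j)^2}{m},$$
where the last step uses $(m-j)^2/m\ge m-2j$. Now (9) gives $O_k\le2V_k$. ∎

**Theorem 6.** *If $m<n$, then $\mathcal M_{bal}$ is immediate, truthful, weakly budget balanced and 2-competitive.*

*Proof.* By Theorem 4 and Lemmas 4 and 5, only the budget remains to be checked. Suppose that there are $K<n$ sales. For each $k\le K$, the $m-k+1$ highest asks include at least $\min(m-K+1,n-K)$ asks of value $s_{K+1}$ or more. By (8),
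$$\sum_{k\le K}p_k\ge\frac{\min(m-K+1,\;n-K)}{m-K+1}\,Ks_{K+1}. \tag{10}$$
When $m<n$ the fraction equals 1. By Theorem 4, the sellers receive at most $Ks_{K+1}$. ∎

By Theorem 1, an immediate auction cannot replace 2 by a smaller constant when $n/\ell$ is large. In the smallest market, the same limit applies without immediacy.

**Proposition 1.** *If $n=2$ and $m=1$, no truthful and weakly budget balanced ODA has competitive ratio below 2.*

*Proof.* Consider such an ODA with ratio $c$. If both asks are 1 and the bid exceeds $2c$, some seller must sell. Lower her ask to 0. By Lemma 2 she is paid at least 1, so the buyer pays at least 1. At these asks every bid $x<1$ with the same active time is rejected, since otherwise he would gain by reporting it. Such a bid gives $W=1$ and $\mathrm{Opt}=1+x$. Letting $x\to1$ gives $c\ge2$. ∎

Without a spare seller, Theorem 2 rules out ratio 2. In large markets, an arbitrarily small increase in the ratio is enough.

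**Theorem 7.** *For every $c>2$ there is an $n_0$ such that, for $m=n\ge n_0$, some immediate, truthful and weakly budget balanced ODA is $c$-competitive.*

*Proof.* Put $\delta=(c-2)/2$, $\gamma=1+\delta$ and $\varepsilon=\delta/\gamma$, and take the $(\gamma,n)$-sequence. Add $\varepsilon Sg_k$ to the $k$-th price of $\mathcal M_{bal}$. By Lemmas 5 and 4(c), the resulting schedule is $(2+\delta)$-safe. Then raise the $n$-th price by a further $\delta B$, where $B$ is the sum of the first $n-1$ bids. Sellers are paid their critical values under this rule.

*Truthfulness.* The $n$-th price is quoted only to a buyer who arrives after all $n-1$ others have been accepted. It is the highest price, and $B$ is the sum of the other buyers' bids. For fixed bids, the modified prices still form a schedule. So both parts of the proof of Theorem 4 apply, including the bound on payments.

*Competitiveness.* The extra charge changes the allocation only if it causes the last buyer to be rejected. In that case $B\le W$, and his bid exceeds the scheduled price by less than $\delta B$. The proof of Lemma 4(a) gives $\mathrm{Opt}\le(2+\delta)W+\delta B\le cW$.

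*Budget balance with $K<n$ sales.* Put $q=n-K$. Inequality (10) also holds for $m=n$. It shows that the prices of $\mathcal M_{bal}$ fall short of $Ks_{K+1}$ by at most $Ks_{K+1}/(q+1)$. The surcharges bring in
$$\varepsilon S(G_K-1)\ge\varepsilon q\,s_{K+1}(G_K-1).$$
Since $\gamma>1$, we have $G_K-1\ge K/(q+1)$. This covers the shortfall if $q\ge1/\varepsilon$. If $q<1/\varepsilon$, then
$$G_K=\prod_{r=q+1}^n\Bigl(1+\frac\gamma r\Bigr)\ge An^\gamma$$
for some $A>0$ that depends only on $c$. For large $n$ this gives $\varepsilon(G_K-1)\ge n$, which again covers the shortfall.

*Budget balance with $n$ sales.* The first $n-1$ bids cover their surcharges, so $B\ge\varepsilon s_n(G_{n-1}-1)$. If a seller still sells after raising her ask to $v>s_n$, all bids are still accepted, and likewise $B\ge\varepsilon v(G_{n-1}-1)$. The sellers therefore receive at most
$$\frac{nB}{\varepsilon(G_{n-1}-1)}$$
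in total. Since $G_{n-1}\ge An^\gamma$ and $\gamma>1$, this is at most $\delta B$ for large $n$. The last buyer alone pays that much. ∎

## 6 Conclusion

We have determined how far the greedy auction of [1] can be improved by deterministic, truthful auctions that answer anonymous bids on arrival. When demand may equal supply, its ratio can be lowered to $c_n\to c^*\approx1.4038$ and no further. The ratio 2 instead marks the limit of budget balance. In large markets, every larger ratio can be achieved with no deficit, while every fixed smaller ratio needs a subsidy that exceeds the optimal welfare by a polynomial factor.

Theorems 1–3 use both determinism and immediacy. They do not cover auctions that randomise or keep buyers waiting, and the trade-off between subsidy and welfare for those auctions is not settled here.

## Appendix

### Proof of Theorem 4

*For buyers.* Fix the other reports. A buyer's price is determined by the number of sales made before his bid. It does not depend on his reported valuation or departure, and a later arrival cannot lower it. A truthful report buys at the lowest price available to him exactly when his valuation covers that price. This is optimal and gives non-negative utility.

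*For sellers.* Reporting a shorter active time gives utility 0. Now fix the other reports and lower one seller's ask. No price rises.

By induction on the bids, the new run has at every stage made at least as many sales as the old one. If the two counts are equal, a bid accepted in the old run is also accepted in the new one. If the new run is ahead, a single bid cannot put it behind.

The seller's rank does not worsen either. Since the items sold are those of the best-ranked sellers, she still sells if she sold before. So she sells with every ask below her critical value and with no ask above it. This value is finite, because $p_k\ge s_k$ means that she sells only when some bid covers her ask. It does not depend on her own ask. Paying it therefore makes a truthful report optimal and gives non-negative utility.

Finally, suppose that there are $K<n$ sales and that one of the $K$ cheapest sellers raises her ask above $s_{K+1}$. At least $K$ other sellers now rank before her, and at most $K$ sales take place. She does not sell, so her critical value is at most $s_{K+1}$. ∎

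### Proof of Lemma 3

Put $h=n-j$ and $F=u^j_{j+1}$. Using (4) and the identity $1+\frac cr=\frac{r+1}{r}\bigl(1+\frac{c-1}{r+1}\bigr)$, we obtain
$$F=\begin{cases}(c-1)\,\dfrac hj\,\Bigl(1+\dfrac cj\Bigr)^{j}&\text{if }h\ge j,\\[2ex](c-1)\Bigl(1+\dfrac cj\Bigr)^{h}\displaystyle\prod_{r=h+1}^{j}\Bigl(1+\frac{c-1}{r}\Bigr)&\text{if }h<j.\end{cases}$$
For $n=2$ this is $c^2-1$, so $c_2=\sqrt2$. For $1<c\le2$ and $h<j$, Bernoulli's inequality gives
$$F\ge(c-1)\Bigl(1+\frac{ch}{j}\Bigr)\Bigl(\frac{j+1}{h+1}\Bigr)^{c-1}. \tag{11}$$

*The bound $c_n<3/2$.* We check that $F>1$ at $c=3/2$.

- If $h\ge j$, then $F\ge5/4$.
- If $2\le h<j$, then (11) and $(1+x)^2\ge4x$ give $4F^2\ge\frac{6h}{h+1}\cdot\frac{j+1}{j}>4$.
- If $1=h<j$, then (11) gives $8j^2F^2\ge(j+\tfrac32)^2(j+1)=8j^2+j(j-2)^2+\tfrac54j+\tfrac94$.

*The limit.* Fix $c\in(1,2]$. Along any sequence with $n\to\infty$ and $h/j\to\rho\in(0,\infty)$, the value $F$ converges to
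$$f(\rho)=\begin{cases}(c-1)\,e^{c\rho}\rho^{1-c}&\text{if }\rho\le1,\\(c-1)\,e^{c}\rho&\text{if }\rho\ge1.\end{cases}$$
If $h/j\to\infty$, then $F\to\infty$ directly. If $h/j\to0$, then $F\to\infty$ by (11). Every $\rho$ can be approached as $n\to\infty$, and $[0,\infty]$ is compact. Hence
$$\min_jF\;\longrightarrow\;\min_\rho f(\rho)=f\Bigl(\frac{c-1}{c}\Bigr)=(c-1)^{2-c}(ec)^{c-1}.$$

This limit is continuous in $c$. It is strictly increasing, because each $f(\rho)$ is and the minimum is attained. It tends to 0 as $c\to1$ and equals $2e$ at $c=2$. So it equals 1 at a unique point $c^*$.

For large $n$, therefore, $\min_jF$ is below 1 at any fixed $c<c^*$ and above 1 at any fixed $c>c^*$. It follows that $c_n\to c^*$. ∎
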